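# A SHORT PROOF OF THE ERGODIC CONVERGENCE OF THE PEACEMAN-RACHFORD METHOD WITH SEMI-PROXIMAL TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the degenerate proximal point method for a maximal monotone operator that has a zero in a finite-dimensional space, with an admissible preconditioner and a relaxation factor in $(0,2]$. We give a short, elementary proof that the averages of its proximal points converge to a zero. The known proof passes to a reduced space, applies Baillon's nonlinear ergodic theorem there, and lifts the conclusion back under a Lipschitz assumption. Ours takes limits in a single inequality in the original space and needs none of these ingredients. It yields the ergodic convergence of the Peaceman-Rachford (PR) method with semi-proximal terms whenever a Karush–Kuhn–Tucker (KKT) point exists and the subproblems are strongly convex. Under these two assumptions, the same computation recovers the known $O(1/k)$ ergodic complexity bounds and corrects two of their constants.

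## 1 INTRODUCTION

We are concerned with the convex optimization problem (COP)

$$\min_{y\in\mathbb Y,\ z\in\mathbb Z}\ f_1(y)+f_2(z)\quad\text{s.t.}\quad B_1y+B_2z=c. \tag{1}$$

Here $\mathbb X,\mathbb Y,\mathbb Z$ are finite-dimensional Euclidean spaces, $f_1,f_2$ are proper closed convex functions, $B_1,B_2$ are linear maps into $\mathbb X$, and $c\in\mathbb X$. The dual problem reads

$$\max_{x\in\mathbb X}\ -f_1^*(-B_1^*x)-f_2^*(-B_2^*x)-\langle c,x\rangle. \tag{2}$$

Algorithm 1 is the preconditioned alternating direction method of multipliers (pADMM) of Xiao et al. (2018). It acts on $w=(y,z,x)\in\mathbb W:=\mathbb Y\times\mathbb Z\times\mathbb X$ through the augmented Lagrangian

$$L_\sigma(y,z;x):=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle+\tfrac\sigma2\|B_1y+B_2z-c\|^2 .$$

The choice $\rho=2$ gives the PR method with semi-proximal terms.

---

**Algorithm 1** The pADMM for problem (1)

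---

**Input:** $\sigma>0$, $\rho\in(0,2]$, $w^0\in\mathbb W$, and self-adjoint positive semidefinite operators $\mathcal T_1$ on $\mathbb Y$ and $\mathcal T_2$ on $\mathbb Z$.

**for** $k=0,1,\dots$ **do**

Step 1. $\bar z^k=\arg\min_z\{L_\sigma(y^k,z;x^k)+\frac12\|z-z^k\|_{\mathcal T_2}^2\}$;

Step 2. $\bar x^k=x^k+\sigma(B_1y^k+B_2\bar z^k-c)$;

Step 3. $\bar y^k=\arg\min_y\{L_\sigma(y,\bar z^k;\bar x^k)+\frac12\|y-y^k\|_{\mathcal T_1}^2\}$;

Step 4. $w^{k+1}=(1-\rho)w^k+\rho\bar w^k$.

---

When $\rho=2$, the points $\bar w^k$ can oscillate and the points $w^k$ can be unbounded (Chen et al., 2025, Appendix A). Nevertheless, the averages of the $\bar w^k$ converge under the assumptions recalled in Section 2. This is the main result of the manuscript [EPR], where it follows from a theorem on the degenerate proximal point method (dPPM) of Bredies et al. (2022); see [EPR, Theorem 2.1 and Corollary 2.1]. The same theorem and proof appear in Chen et al. (2025, Theorem 1).

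That proof, the only one we know of, has four stages.

1. Cluster points are identified by an estimate for the $\varepsilon$-enlargement of the operator.
2. The preconditioner is factored, and results of Sun et al. (2024) turn the method into a nonexpansive iteration on a reduced space.
3. The nonlinear ergodic theorem of Baillon (1975) is applied to that iteration.
4. A Lipschitz assumption and an Opial-type argument carry the convergence back to the original space.

For Algorithm 1, the Lipschitz assumption must then be verified separately.

We observe that the averages can fail to converge in only two ways: they have two cluster points, or they escape to infinity in some direction. In either case, one inequality produces two distinct zeros whose difference lies in the kernel of the preconditioner. This is impossible when the proximal step is single-valued. Our contributions are as follows:

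- We prove the dPPM theorem in full for $\rho\in(0,2]$, without the four stages above and without the Lipschitz assumption. The proof, in Appendix A.2, uses only the definition of maximal monotonicity and elementary facts about sequences in finite dimensions.
- We deduce the ergodic convergence of Algorithm 1 under the assumptions of [EPR]. It suffices to check that each step has a unique output.
- Under those assumptions, we derive the $O(1/k)$ bounds of [EPR, Theorem 2.2] from the same computation. Two constants have to be changed, as we show by examples.

The tools have a long history. Telescoping squared distances is the standard route to ergodic rates; see Chambolle & Pock (2016), and Lu & Yang (2023) for semidefinite preconditioners with $\rho=1$. Comparing two cluster points goes back to Opial (1967), and Brézis & Browder (1976) used it for averages to simplify Baillon's proof. Testing averages against the graph of the operator is classical for resolvent iterations; see Brézis & Lions (1978), Passty (1979), and the survey of Peypouquet & Sorin (2010). Recently, Li et al. (2026, Theorem 3.6 and Proposition 3.7) used recession cones to show that admissibility controls the kernel components of the proximal points. Their results offer another way to dispense with the Lipschitz assumption, and our treatment of escape to infinity is a direct form of that recession idea. What we add is an arrangement in which one inequality, used in the original space, does all the work.

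Section 2 states the results and Section 3 concludes. The proofs are in Appendix A and the examples in Appendix B.

**Notation.** For a self-adjoint positive semidefinite operator $\mathcal M$, we write $\langle u,v\rangle_{\mathcal M}:=\langle u,\mathcal Mv\rangle$ and $\|u\|_{\mathcal M}:=\langle u,u\rangle_{\mathcal M}^{1/2}$. Thus $\|u\|_{\mathcal M}=0$ exactly when $\mathcal Mu=0$. The graph of a set-valued operator $\mathcal T$ is $\operatorname{gph}\mathcal T$, and $\delta_C$ is the indicator function of a set $C$. We write $g\in\partial_\varepsilon f(u)$ if $f(u')\ge f(u)+\langle g,u'-u\rangle-\varepsilon$ for all $u'$.

## 2 ERGODIC CONVERGENCE PROPERTIES OF THE DPPM AND THE PADMM

We first recall how Algorithm 1 fits into the dPPM and state the convergence theorem. We then turn to iteration complexity.

### 2.1 ERGODIC CONVERGENCE

The KKT system of (1) is

$$-B_1^*x\in\partial f_1(y),\qquad -B_2^*x\in\partial f_2(z),\qquad B_1y+B_2z=c. \tag{3}$$

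For $i=1,2$, fix a self-adjoint positive semidefinite operator $\Sigma_{f_i}$, possibly zero, such that

$$f_i(u')\ge f_i(u)+\langle g,u'-u\rangle+\tfrac12\|u'-u\|_{\Sigma_{f_i}}^2\qquad\text{for all }u,u'\text{ and }g\in\partial f_i(u).$$

The following two assumptions are those of [EPR].

**Assumption 2.1.** *System (3) has a solution.*

**Assumption 2.2.** *For $i=1,2$, the operator $\Sigma_{f_i}+B_i^*B_i+\mathcal T_i$ is positive definite.*

Put $F(w):=f_1(y)+f_2(z)$ and $G(w):=(B_1^*x,\ B_2^*x,\ c-B_1y-B_2z)$, and define

$$\mathcal T:=\partial F+G,\qquad \mathcal M:=\begin{bmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}\mathcal I\end{bmatrix}. \tag{4}$$

The zeros of $\mathcal T$ are the solutions of (3). The affine map $G$ satisfies $\langle G(w)-G(w'),w-w'\rangle=0$. Hence $\mathcal T$ is maximal monotone, being the sum of the subdifferential of a proper closed convex function and an everywhere defined continuous monotone map (Bauschke & Combettes, 2017). The operator $\mathcal M$ is positive semidefinite because

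$$\|w\|_{\mathcal M}^2=\|y\|_{\mathcal T_1}^2+\|z\|_{\mathcal T_2}^2+\sigma^{-1}\|x+\sigma B_1y\|^2. \tag{5}$$

Now let $\mathcal T$ be any maximal monotone operator on a finite-dimensional Euclidean space. A self-adjoint positive semidefinite operator $\mathcal M$ is an *admissible preconditioner* for $\mathcal T$ if, for every $w$, the inclusion $\mathcal M(w-\bar w)\in\mathcal T\bar w$ has exactly one solution $\bar w$ (Bredies et al., 2022). The dPPM and its ergodic sequence are given by

$$\mathcal M(w^t-\bar w^t)\in\mathcal T\bar w^t,\qquad w^{t+1}=w^t+\rho(\bar w^t-w^t),\qquad \bar w_a^k:=\frac1{k+1}\sum_{t=0}^k\bar w^t. \tag{6}$$

The next proposition is the elementary part of Sun et al. (2024, Proposition 3.2). We reprove it in Appendix A.1.

**Proposition 2.1.** *Under Assumption 2.2, the operator $\mathcal M$ in (4) is an admissible preconditioner for the operator $\mathcal T$ in (4), and Algorithm 1 is the iteration (6).*

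The main theorem is [EPR, Theorem 2.1] with the Lipschitz continuity of $(\mathcal M+\mathcal T)^{-1}$ removed from its hypotheses.

**Theorem 2.1.** *Let $\mathcal T$ be a maximal monotone operator on a finite-dimensional Euclidean space with $\mathcal T^{-1}(0)\ne\emptyset$, and let $\mathcal M$ be an admissible preconditioner for $\mathcal T$. For every $\rho\in(0,2]$ and every $w^0$, the sequence $\{\bar w_a^k\}$ in (6) converges to a zero of $\mathcal T$.*

**Remark 2.1.** *If $(\mathcal M+\mathcal T)^{-1}$ is $L$-Lipschitz, as in [EPR], the proof is shorter still. Its last step, which shows boundedness, can be replaced by the estimate used there: for any zero $q$,*

$$\|\bar w^t-q\|\le L\|\mathcal M(w^t-q)\|\le L\|\sqrt{\mathcal M}\|\,\|w^0-q\|_{\mathcal M}.$$

**Remark 2.2.** *Once the iterates exist, the proof uses admissibility only to know that $\mathcal M$ is injective on $\mathcal T^{-1}(0)$. This condition cannot be dropped. If $p\neq q$ are zeros with $\mathcal Mp=\mathcal Mq$ and $w^0=p$, then every sequence $\{\bar w^t\}$ with values in $\{p,q\}$ satisfies (6), and its averages need not converge. A related uniqueness condition is used for pointwise convergence by Alcantara (2026).*

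By the Fenchel–Young equality, the objective values of (1) and (2) agree at any solution of (3). Weak duality then shows that such a point is optimal for both problems. Proposition 2.1 and Theorem 2.1 therefore give [EPR, Corollary 2.1].

**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, the averages $\bar w_a^k=(\bar y_a^k,\bar z_a^k,\bar x_a^k)$ produced by Algorithm 1 with $\rho\in(0,2]$ converge to a solution $(y^*,z^*,x^*)$ of (3). In particular, $(y^*,z^*)$ solves (1) and $x^*$ solves (2).*

### 2.2 ERGODIC ITERATION COMPLEXITY

This subsection is not needed for Theorem 2.1 or Corollary 2.1. By Proposition 2.1, the iterates of Algorithm 1 satisfy

$$g^t=(g_1^t,g_2^t,0):=\mathcal M(w^t-\bar w^t)-G(\bar w^t),\qquad g_1^t\in\partial f_1(\bar y^t),\quad g_2^t\in\partial f_2(\bar z^t).$$

As in [EPR, Lemma 2.1], set

$$\bar\varepsilon_y^k:=\frac1{k+1}\sum_{t=0}^k\langle g_1^t,\bar y^t-\bar y_a^k\rangle,\qquad \bar\varepsilon_z^k:=\frac1{k+1}\sum_{t=0}^k\langle g_2^t,\bar z^t-\bar z_a^k\rangle .$$

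**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, let $\rho\in(0,2]$, let $w^*=(y^*,z^*,x^*)$ solve (3), and put $R_0:=\|w^0-w^*\|_{\mathcal M}$. For every $k\ge0$, the numbers $\bar\varepsilon_y^k$ and $\bar\varepsilon_z^k$ are nonnegative, and*

$$\bar\varepsilon_y^k+\bar\varepsilon_z^k\le\frac{2R_0^2}{\rho(k+1)}. \tag{7}$$

*The KKT residual satisfies*

$$\begin{aligned}&\operatorname{dist}\big(0,\partial_{\bar\varepsilon_y^k}f_1(\bar y_a^k)+B_1^*\bar x_a^k\big)+\operatorname{dist}\big(0,\partial_{\bar\varepsilon_z^k}f_2(\bar z_a^k)+B_2^*\bar x_a^k\big)+\|B_1\bar y_a^k+B_2\bar z_a^k-c\|\\&\qquad\le\Big(\frac{\sigma\|B_1^*\|+1}{\sqrt\sigma}+\|\sqrt{\mathcal T_1}\|+\|\sqrt{\mathcal T_2}\|\Big)\frac{2R_0}{\rho(k+1)},\end{aligned} \tag{8}$$

*and the objective error satisfies*

$$-\frac{2R_0\|x^*\|}{\sqrt\sigma\,\rho(k+1)}\le F(\bar w_a^k)-F(w^*)\le\frac{R_0^2+4\sqrt\sigma\,\|B_1y^*\|R_0+\sigma^{-1}\|x^0+\sigma B_1y^0\|^2}{2\rho(k+1)}. \tag{9}$$

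**Remark 2.3.** *Theorem 2.2 differs from [EPR, Theorem 2.2] in two places. There, the right-hand side of (7) is four times smaller, and the factor $\sigma^{-1}$ in (9) is absent. Appendix B shows that both of those versions can fail. Neither correction affects the order $O(1/k)$ or the convergence theorem of [EPR].*

## 3 CONCLUSION

In finite dimensions, the ergodic convergence of the dPPM with an admissible preconditioner and $\rho\in(0,2]$ follows from one inequality, provided that a zero exists. No reduced iteration, ergodic theorem, operator enlargement or Lipschitz estimate is needed. Under Assumptions 2.1 and 2.2, this gives a self-contained convergence and complexity analysis of the ergodic PR method with semi-proximal terms.

## REFERENCES

[EPR] *On the ergodic convergence properties of the Peaceman-Rachford method and their applications in solving linear programming.* Manuscript.

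J. H. Alcantara. Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523, 2026.

J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A-B*, 280:1511–1514, 1975.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2nd edition, 2017.

K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.*, 32(3):2376–2401, 2022.

H. Brézis and F. E. Browder. Nonlinear ergodic theorems. *Bull. Amer. Math. Soc.*, 82(6):959–961, 1976.

H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel J. Math.*, 29(4):329–345, 1978.

A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159:253–287, 2016.

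K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025.

X. Li, R. T. Rockafellar, and D. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519, 2026.

H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, 73:591–597, 1967.

G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 72:383–390, 1979.

J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. *J. Convex Anal.*, 17:1113–1163, 2010.

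D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618, 2024.

Y. Xiao, L. Chen, and D. Li. A generalized alternating direction method of multipliers with semi-proximal terms for convex composite conic programming. *Math. Program. Comput.*, 10:533–555, 2018.

## A PROOFS FOR SECTION 2

### A.1 PROOF OF PROPOSITION 2.1

*Proof.* Fix $w\in\mathbb W$. By Assumption 2.2, the objectives in Steps 1 and 3 are proper, closed and strongly convex, so Steps 1–3 have exactly one output $\bar w$. It is characterized by Step 2 and the two optimality conditions:

$$\begin{aligned}\mathcal T_1(y-\bar y)-\sigma B_1^*(B_1\bar y+B_2\bar z-c)&\in\partial f_1(\bar y)+B_1^*\bar x,\\ \mathcal T_2(z-\bar z)&\in\partial f_2(\bar z)+B_2^*\bar x,\\ B_1(y-\bar y)+\sigma^{-1}(x-\bar x)&=c-B_1\bar y-B_2\bar z.\end{aligned}$$

By the third line, the left-hand side of the first equals $(\sigma B_1^*B_1+\mathcal T_1)(y-\bar y)+B_1^*(x-\bar x)$. The system is therefore equivalent to $\mathcal M(w-\bar w)\in\mathcal T\bar w$. Step 4 is the update in (6). $\square$

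### A.2 PROOF OF THEOREM 2.1

*Proof.* Write $S:=\mathcal T^{-1}(0)$ and $a^k:=\bar w_a^k$. If $p,q\in S$ and $\|p-q\|_{\mathcal M}=0$, then both points solve $\mathcal M(p-\bar w)\in\mathcal T\bar w$. Admissibility thus gives

$$p,q\in S,\quad\|p-q\|_{\mathcal M}=0\quad\Longrightarrow\quad p=q. \tag{10}$$

**The inequality.** Let $e:=w^t-\bar w^t$, so that $w^t=\bar w^t+e$ and $w^{t+1}=\bar w^t+(1-\rho)e$. For any $p$, expanding the squares gives

$$\|w^t-p\|_{\mathcal M}^2-\|w^{t+1}-p\|_{\mathcal M}^2=2\rho\langle e,\bar w^t-p\rangle_{\mathcal M}+\rho(2-\rho)\|e\|_{\mathcal M}^2. \tag{11}$$

Since $\rho\in(0,2]$, $\mathcal Me\in\mathcal T\bar w^t$, and $\mathcal T$ is monotone, we obtain

$$2\rho\langle v,\bar w^t-p\rangle\le\|w^t-p\|_{\mathcal M}^2-\|w^{t+1}-p\|_{\mathcal M}^2\qquad\forall(p,v)\in\operatorname{gph}\mathcal T. \tag{12}$$

We use (12) in two ways. First, averaging over $t=0,\dots,k$ gives

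$$\langle v,a^k-p\rangle\le\frac{\|w^0-p\|_{\mathcal M}^2}{2\rho(k+1)}\qquad\forall(p,v)\in\operatorname{gph}\mathcal T. \tag{13}$$

Second, taking $v=0$ shows that $\|w^t-p\|_{\mathcal M}^2$ is nonincreasing, hence convergent, for each $p\in S$. Subtracting two such sequences, we see that $\langle w^t,p-q\rangle_{\mathcal M}$ converges for $p,q\in S$. This passes to $\bar w^t=w^t+(w^{t+1}-w^t)/\rho$ and then to averages:

$$\langle a^k,p-q\rangle_{\mathcal M}\ \text{ has a finite limit for all }p,q\in S. \tag{14}$$

**There is at most one cluster point, and it is a zero.** If $q$ is a cluster point of $\{a^k\}$, then (13) gives $\langle v,p-q\rangle\ge0$ for all $(p,v)\in\operatorname{gph}\mathcal T$. So $q\in S$ by maximality. If $q'$ is also a cluster point, then (14) gives $\langle q,q-q'\rangle_{\mathcal M}=\langle q',q-q'\rangle_{\mathcal M}$. So $q=q'$ by (10).

**The sequence is bounded.** Otherwise, along a subsequence, $\|a^k\|\to\infty$ and $a^k/\|a^k\|\to d$ with $\|d\|=1$. Fix $q\in S$. Dividing (13) by $\|a^k\|$ and passing to the limit gives $\langle v,d\rangle\le0$. Together with monotonicity, this yields

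$$\langle v,p-(q+d)\rangle\ge\langle v,p-q\rangle\ge0\qquad\forall(p,v)\in\operatorname{gph}\mathcal T,$$

so $q+d\in S$ by maximality. By (14), $\langle a^k,d\rangle_{\mathcal M}$ is bounded. Dividing it by $\|a^k\|$ gives $\|d\|_{\mathcal M}=0$. Now (10) forces $d=0$, a contradiction.

Thus $\{a^k\}$ is bounded and has a single cluster point, which lies in $S$. It converges to that point. $\square$

### A.3 PROOF OF THEOREM 2.2

*Proof.* Put $N:=k+1$ and $a:=\bar w_a^k$, and let $\operatorname{avg}$ denote the mean over $t=0,\dots,k$. For any $p\in\mathbb W$ we have $\langle G(\bar w^t),\bar w^t-p\rangle=\langle G(p),\bar w^t-p\rangle$. Averaging (11) therefore gives

$$\operatorname{avg}\langle g^t,\bar w^t-p\rangle+\langle G(p),a-p\rangle\le\frac{\|w^0-p\|_{\mathcal M}^2-\|w^N-p\|_{\mathcal M}^2}{2\rho N}. \tag{15}$$

Monotonicity gives $\langle w^t-\bar w^t,\bar w^t-w^*\rangle_{\mathcal M}\ge0$. Combining this with (12), we get

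$$\|\bar w^t-w^*\|_{\mathcal M}\le\|w^t-w^*\|_{\mathcal M}\le R_0.$$

Hence $\|w^0-a\|_{\mathcal M}\le2R_0$, and (15) with $p=a$ proves (7).

Next, average the subgradient inequalities for $g_1^t$ and use the convexity of $f_1$:

$$f_1(y)\ge f_1(\bar y_a^k)+\langle\operatorname{avg}g_1^t,\,y-\bar y_a^k\rangle-\bar\varepsilon_y^k\qquad\forall y\in\mathbb Y.$$

Taking $y=\bar y_a^k$ shows that $\bar\varepsilon_y^k\ge0$, and the inequality says that $\operatorname{avg}g_1^t\in\partial_{\bar\varepsilon_y^k}f_1(\bar y_a^k)$. The same argument applies to $f_2$. Let

$$r=(r_y,r_z,r_x):=\operatorname{avg}(w^t-\bar w^t)=\frac{w^0-w^N}{\rho N},\qquad s:=r_x+\sigma B_1r_y .$$

Then $\|r\|_{\mathcal M}\le2R_0/(\rho N)$ and, since $G$ is affine,

$$\operatorname{avg}g^t+G(a)=\mathcal Mr=\big(B_1^*s+\mathcal T_1r_y,\ \mathcal T_2r_z,\ \sigma^{-1}s\big).$$

The three terms on the left of (8) are at most the norms of these three blocks. By (5), each of $\|r_y\|_{\mathcal T_1}$, $\|r_z\|_{\mathcal T_2}$ and $\|s\|/\sqrt\sigma$ is at most $\|r\|_{\mathcal M}$. This proves (8).

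The KKT conditions give

$$F(a)-F(w^*)\ge\langle x^*,c-B_1\bar y_a^k-B_2\bar z_a^k\rangle=\sigma^{-1}\langle x^*,s\rangle,$$

which yields the lower bound in (9). For the upper bound, take $p=(y^*,z^*,0)$, so that $G(p)=0$. Convexity gives $F(a)-F(w^*)\le\operatorname{avg}\langle g^t,\bar w^t-p\rangle$. With $\Delta^t:=x^t+\sigma B_1y^t$, it follows from (15) and (5) that

$$\begin{aligned}2\rho N\big(F(a)-F(w^*)\big)&\le R_0^2+\sigma^{-1}\big(\|\Delta^0-\sigma B_1y^*\|^2-\|\Delta^N-\sigma B_1y^*\|^2\big)\\&\le R_0^2+\sigma^{-1}\|\Delta^0\|^2+2\|B_1y^*\|\,\|\Delta^0-\Delta^N\|.\end{aligned}$$

Finally, $\|\Delta^0-\Delta^N\|=\rho N\|s\|\le2\sqrt\sigma R_0$, which gives (9). $\square$

## B THE CONSTANTS IN THEOREM 2.2

In both examples, $\mathbb X=\mathbb Y=\mathbb Z=\mathbb R$, $B_1=B_2=1$, $c=0$, $\mathcal T_1=\mathcal T_2=0$, and $\rho=2$. Assumptions 2.1 and 2.2 hold in each.

**Example B.1.** Take $f_1=\delta_{(-\infty,0]}$, $f_2=0$, $\sigma=1$, $w^0=(0,0,1)$ and $w^*=0$, so that $R_0=1$. With $\Delta^t=x^t+y^t$, Algorithm 1 gives

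$$\bar w^t=(\min\{\Delta^t,0\},\,-\Delta^t,\,0),\qquad\Delta^{t+1}=-|\Delta^t|.$$

Thus $\bar y^0=0$ and $g_1^0=1$, while $\bar y^t=-1$ and $g_1^t=0$ for $t\ge1$. Also, $g_2^t=0$ for all $t$. Hence

$$\bar\varepsilon_y^k+\bar\varepsilon_z^k=\frac{k}{(k+1)^2}.$$

For every $k\ge1$, this exceeds the bound $1/(4(k+1))$ stated in [EPR]. Its ratio to the bound $1/(k+1)$ in (7) tends to $1$, so the constant in (7) is optimal for $\rho=2$.

**Example B.2.** Take $f_1(y)=-y$, $f_2=\delta_{\{0\}}$, $\sigma=1/2$, $w^0=(0,0,2)$ and $w^*=(0,0,1)$, so that $R_0^2=2$. Then $\bar w^0=(-2,0,2)$, and the objective error at $k=0$ equals $2$. The upper bound in (9) is $5/2$. Without the factor $\sigma^{-1}$, it would be $3/2$.
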